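# Center-outward rank correlations under linear dependence: a sharp Kantorovich bound for Spearman, and vanishing quadrant, Kendall, and van der Waerden matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous real random variable and a nonzero multiple of it have rank correlation $\pm1$. We ask what remains of this fact for the center-outward correlation matrices on which Shi, Drton, Hallin and Han base their tests of independence. Let $X$ be an absolutely continuous random vector and $A$ an invertible matrix with condition number $\kappa$. We prove that the singular values of the Spearman matrix between $X$ and $AX$ average at least $\sqrt\kappa/(1+\kappa)$. For every $\kappa>1$, no larger constant is valid in all dimensions, and the order $\kappa^{-1/2}$ is already attained in dimension two. The constant tends to $1/2$, not $1$, as $\kappa\downarrow1$: as the dimension grows, rescaling half of the coordinates can reverse the center-outward ordering. We also show that, for absolutely continuous marginals, the Spearman test is consistent against every linear regression alternative with independent errors. The other three statistics admit no such guarantees on their correlation matrices. In every dimension $d\ge2$, we construct $X$ and a positive definite $A$ for which the quadrant, Kendall, and van der Waerden matrices are all exactly zero. The same happens at some fixed Konijn alternatives with canonical correlations arbitrarily close to one.

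## 1 Introduction

Rank correlations owe their success to their behavior at both ends of the range of dependence. Near independence, they yield distribution-free tests that lose little efficiency relative to Gaussian methods. Under perfect linear dependence, they equal $\pm1$, whatever the distribution and the units of measurement.

Shi, Drton, Hallin and Han (2025) extended the quadrant, Spearman, Kendall, and van der Waerden statistics to random vectors and studied the first end. This paper is about the second. We determine the best dimension-free guarantee for their Spearman statistic in terms of the condition number. We also show that the other three correlation matrices can miss a perfect linear relation altogether.

### 1.1 Local and fixed alternatives

Shi et al. (2025) compare their tests with that of Wilks (1935) in the generalized Konijn family

$$X_1=(1-\delta)X_1^*+\delta M_1X_2^*,\qquad X_2=\delta M_2X_1^*+(1-\delta)X_2^*, \tag{1}$$

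where $X_1^*$ and $X_2^*$ are independent. For $\delta$ of order $n^{-1/2}$, spherical marginals, and $M_1=M_2'$, they bound the relative efficiency from below by $1$ for van der Waerden scores and by $9/16$ for Spearman scores. Deb, Bhattacharya and Sen (2021) give related bounds for other reference measures.

These bounds say nothing about fixed alternatives. Universally consistent center-outward tests exist (Shi, Hallin, Drton and Han, 2022), but they use different statistics. For the four correlation matrices, we know of no earlier lower bound, even when $X_2=AX_1$ for a general invertible $A$. This is the point $\delta=1/2$ of (1) with $M_1=A^{-1}$ and $M_2=A$.

### 1.2 Center-outward ranks and linear maps

Center-outward ranks (Chernozhukov et al., 2017; Hallin et al., 2021) are equivariant under shifts, orthogonal maps, and global rescaling. They are not equivariant under other linear maps. Theorem 3.2 limits the resulting loss of Spearman correlation, uniformly over distributions and dimensions. Its constant is one half of the Kantorovich constant $2\sqrt\kappa/(1+\kappa)$. The latter is the cosine of the largest angle through which a positive definite matrix with condition number $\kappa$ turns a vector (Gustafson, 1968).

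The closest earlier result is the generalized Talagrand inequality in Kolesnikov (2013, Section 4), which compares two transports to a uniformly log-concave reference. For a Gaussian reference, it essentially contains our trace inequality (3) without the factor $1/2$. The reference measure of center-outward ranks is not log-concave for $d\ge2$, and Theorem 4.1 shows that the factor is necessary for it.

Several of our tools are borrowed. Lemma 6.1 is a weighted form of Lemma 4.2 in Kolesnikov (2013). The trace–determinant step is familiar from transport proofs of Sobolev inequalities (Cordero-Erausquin, Nazaret and Villani, 2004). The construction in Theorem 4.3 uses the Knothe limit of Carlier, Galichon and Santambrogio (2010), together with a digit shuffle in the spirit of Kimeldorf and Sampson (1978).

### 1.3 A motivating example

Let $Z_1,Z_2$ be standard Gaussian in $\mathbb R^m$ and $\xi$ uniform on $(0,1)$, all independent. With $\kappa=2.54$, put

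$$X=\Big(\big(1-\tfrac{\xi}{2}\big)Z_1,\ \big(\kappa+\tfrac{(\kappa+1)\xi}{4}\big)Z_2\Big).$$

Now convert the first $m$ coordinates from inches to centimeters. For large $m$, the proof of Theorem 4.1 shows that the center-outward rank is close to $\xi$ before the conversion and close to $1-\xi$ after it. The most central observations become the most outlying ones. The signs are asymptotically unchanged, and the Spearman matrix between the two versions is close to $\frac12I$. By Theorem 3.2, no distribution can push its average singular value below $0.45$.

### 1.4 Outline of the paper

Section 2 fixes notation and collects known facts. Section 3 states the lower bounds, and Section 4 the examples. Section 5 concludes. All proofs are in Section 6.

## 2 Center-outward rank correlation matrices

### 2.1 Definitions

Let $\mathbb S_d$ be the open unit ball and $\mathcal P_d$ the class of absolutely continuous laws on $\mathbb R^d$. The spherical uniform law $\mathrm U_d$ has density $p_d(u)=\omega_d^{-1}\|u\|^{1-d}$ on $\mathbb S_d$, where $\omega_d$ is the area of the unit sphere. Its radius is uniform on $(0,1)$.

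If $X$ has its law in $\mathcal P_d$, there is a convex $\psi$ on $\mathbb S_d$ whose gradient pushes $\mathrm U_d$ to that law. The conjugate $\phi(x)=\sup_{u\in\mathbb S_d}\{u'x-\psi(u)\}$ is convex and $1$-Lipschitz, and $F_\pm=\nabla\phi$ is the center-outward distribution function. We call $V=F_\pm(X)$ the *rank vector* of $X$. It has law $\mathrm U_d$, and $X=\nabla\psi(V)$ almost surely. Its norm is the *rank* and its direction is the *sign*.

Let $X_1,X_2$ have marginal laws in $\mathcal P_{d_1},\mathcal P_{d_2}$ and rank vectors $V_1,V_2$. Their joint law may be singular. Write $R_k=\|V_k\|$, $S_k=V_k/R_k$, and $J_k=(F^{-1}_{\chi^2_{d_k}})^{1/2}$. With $(\bar V_1,\bar V_2)$ an independent copy of $(V_1,V_2)$, define

$$\begin{aligned}
\varrho_{\rm sign}&=\sqrt{d_1d_2}\,\mathrm E[S_1S_2'],&\qquad \varrho_{\rm Spearman}&=3\sqrt{d_1d_2}\,\mathrm E[V_1V_2'],\\
\varrho_{\rm vdW}&=\mathrm E[J_1(R_1)J_2(R_2)S_1S_2'],& \varrho_{\rm Kendall}&=\mathrm E\,\mathrm{sign}\big[(V_1-\bar V_1)(V_2-\bar V_2)'\big].
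\end{aligned}$$

The sign is taken entrywise. The first three matrices equal $I$ when $X_2=X_1$.

The sample versions $\hat\varrho$ use the optimal assignment of $n$ i.i.d. observations to a grid in $\mathbb S_{d_k}$. We assume that the empirical law of the grid converges weakly to $\mathrm U_{d_k}$. For van der Waerden scores, we also assume that the grid average of $J_k^2(\|u\|)$ tends to $\int_0^1J_k^2$. The statistics of Shi et al. (2025) are $T^{(n)}=n\|\hat\varrho\|_{\rm F}^2$, multiplied by $9/4$ in the Kendall case. The tests reject when $T^{(n)}$ exceeds a $\chi^2_{d_1d_2}$ quantile.

### 2.2 Main properties

We use the following known facts.

**(P1)** Two laws on $\mathbb R^d$, one of them absolutely continuous, have exactly one coupling with cyclically monotone support, and it is induced by the gradient of a convex function. Weak limits of couplings with cyclically monotone support have such support (McCann, 1995). Under finite second moments, this coupling is the unique maximizer of $\mathrm E[X'V]$ (Brenier, 1991).

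**(P2)** If $X$ has density $f$, the Alexandrov Hessians satisfy, almost surely,
$$\det\nabla^2\phi(X)=f(X)/p_d(V),\qquad \det\nabla^2\psi(V)=p_d(V)/f(X)$$
(McCann, 1997). In particular, both are positive definite.

**(P3)** For $\mu\in\mathbb R^d$, $h>0$, and orthogonal $O$, the rank vector of $\mu+hOX$ is $OV$ (Shi et al., 2025, Section 2.3).

**(P4)** The *Rosenblatt transform* $s(Y)$ of an absolutely continuous vector $Y$ has as its $j$th entry the conditional distribution function of $Y_j$ given $Y_1,\dots,Y_{j-1}$, evaluated at $Y_j$. The *Knothe map* from $Y$ to $U$ is this transform followed by the inverse Rosenblatt transform of $U$. Suppose both laws are absolutely continuous with finite second moments. Then the transport map maximizing $\sum_j\lambda_j\mathrm E[Y_jU_j]$, with $\lambda_j>0$, converges in $L^2$ to the Knothe map as all ratios $\lambda_{j+1}/\lambda_j$ tend to zero (Carlier et al., 2010, Theorem 2.1).

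**Lemma 2.1.** *Consider pairs $(X_1,X_2)$ with absolutely continuous marginals.*

*(i) The law of $(V_1,V_2)$ is a weakly continuous function of the law of $(X_1,X_2)$. The four matrices are weakly continuous functions on the compact set of couplings of $\mathrm U_{d_1}$ and $\mathrm U_{d_2}$.*

*(ii) Each sample matrix converges almost surely to its population counterpart.*

## 3 Lower bounds for the Spearman matrix

### 3.1 Consistency against regression alternatives

For real variables, linear regression with independent errors implies quadrant dependence, and hence a nonzero Spearman coefficient (Lehmann, 1966). This conclusion extends to vectors, without moment or symmetry conditions.

**Proposition 3.1.** *Let*
$$X_2=BX_1+\varepsilon, \tag{2}$$
*where $B\ne0$, the error $\varepsilon$ is independent of $X_1$ and possibly degenerate, and $X_1,X_2$ have laws in $\mathcal P_{d_1},\mathcal P_{d_2}$. Then $\operatorname{tr}(B\varrho_{\rm Spearman})>0$, and the Spearman test is consistent.*

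This covers all dependent, jointly Gaussian vectors with nonsingular marginal covariance matrices.

### 3.2 A Kantorovich inequality

Let $\|\cdot\|_*$ denote the sum of the singular values. The condition number of $A$ is the ratio of its largest to its smallest singular value.

**Theorem 3.2.** *Let $X$ have any law in $\mathcal P_d$, let $A$ be invertible with condition number $\kappa$, and let $\varrho$ be the Spearman matrix of $(X,AX)$. Then*

$$\frac1d\operatorname{tr}(A\varrho)\ \ge\ \frac12\,|\det A|^{1/d} \tag{3}$$

*and*

$$\frac{\|\varrho\|_{\rm F}}{\sqrt d}\ \ge\ \frac{\|\varrho\|_*}{d}\ \ge\ \frac{\sqrt\kappa}{1+\kappa}. \tag{4}$$

*In particular, $\lim_n T^{(n)}_{\rm Spearman}/n\ge d\kappa/(1+\kappa)^2$ almost surely.*

## 4 Sharpness and counterexamples

### 4.1 Optimality of the Spearman bound

For $\kappa=1$, the matrix $\varrho$ is orthogonal by (P3), while (4) only gives $1/2$. One might therefore expect that (4) can be improved. It cannot, for any $\kappa>1$.

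**Theorem 4.1.** *Fix $\kappa>1$, let $A_m=\operatorname{diag}(\kappa I_m,I_m)$, and consider the pair $(X,A_mX)$ with $X\sim\mathrm P\in\mathcal P_{2m}$.*

*(i) We have*
$$\lim_{m\to\infty}\ \inf_{\mathrm P\in\mathcal P_{2m}}\frac{\|\varrho_{\rm Spearman}\|_{\rm F}}{\sqrt{2m}}=\frac{\sqrt\kappa}{1+\kappa}.$$
*Moreover, the constant $1/2$ in (3) cannot be increased for all the matrices $A_m$.*

*(ii) There are mixtures $\mathrm P_m$ of centered Gaussian laws under which $R_1+R_2\to1$ and $\|S_1-S_2\|\to0$ in probability as $m\to\infty$.*

The order of the bound is also correct in the plane.

**Proposition 4.2.** *There is a constant $C$ such that, for every $\kappa\ge1$, some $X$ with law in $\mathcal P_2$ gives $\|\varrho_{\rm Spearman}\|_{\rm F}\le C\kappa^{-1/2}$ for the pair $(X,\operatorname{diag}(\kappa,1)X)$.*

### 4.2 Vanishing quadrant, Kendall, and van der Waerden matrices

**Theorem 4.3.** *Let $d\ge2$.*

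*(i) There are a bounded $X$ with law in $\mathcal P_d$ and a symmetric positive definite $A$ such that the pair $(X,AX)$ satisfies*
$$\varrho_{\rm sign}=\varrho_{\rm vdW}=\varrho_{\rm Kendall}=0. \tag{5}$$
*If only the first two matrices are required to vanish, $A$ can be taken diagonal.*

*(ii) For all $\delta,\epsilon\in(0,1)$, there is a Konijn alternative (1) with parameter $\delta$ and $d_1=d_2=d$ under which (5) holds and all canonical correlations exceed $1-\epsilon$. Here $M_1=M_2$ is symmetric positive definite and $(X_1,X_2)$ is absolutely continuous. The vectors $X_1^*,X_2^*$, which depend on $\delta$ and $\epsilon$, are centered and have smooth positive densities, finite Fisher information, and moments of all orders.*

Under the alternatives in (ii), the three rank statistics are almost surely $o(n)$. Wilks' statistic divided by $n$ converges to a limit exceeding $d\log(1/(2\epsilon))$.

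## 5 Conclusion

Local efficiency favors van der Waerden scores over Spearman scores. Under perfect linear dependence, the worst-case comparison goes the other way. The Spearman matrix obeys a bound depending only on the condition number, whereas the van der Waerden matrix can vanish after a mere change of units.

The results have limits. We have not found the best constant in (4) for a fixed dimension. Theorem 4.3 gives no bound on the condition number of $A$, and it shows that $T^{(n)}/n\to0$ without determining the limiting power. Finally, Proposition 3.1 does not cover general non-Gaussian Konijn alternatives in which $M_1$ and $M_2$ are both nonzero.

## 6 Proofs

**Proof of Lemma 2.1.** For (i), take a weakly convergent sequence of laws of $(X_1,X_2)$, and let $\gamma_n$ be the corresponding laws of $(X_1,X_2,V_1,V_2)$. For (ii), let $\gamma_n$ be the empirical law of the observations and their assigned grid points, on the almost sure event that the empirical law of the data converges.

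In both cases $(\gamma_n)$ is tight, and its $(X_k,V_k)$-marginals have cyclically monotone support. By (P1), every weak limit satisfies $V_k=F_{k;\pm}(X_k)$ for $k=1,2$. This identifies the limit.

The integrands defining the four matrices are almost everywhere continuous under every coupling of $\mathrm U_{d_1}$ and $\mathrm U_{d_2}$. They are bounded, except for the van der Waerden one. That integrand is uniformly integrable because the second moments of $J_k(R_k)$ converge. Both claims follow. $\square$

The next lemma underlies Section 3. With $d=d_1$, put
$$\tau(s)=s^{d-1}\int_s^1r^{2-d}\,\mathrm dr,\qquad 0<s<1.$$

**Lemma 6.1.** *Under the assumptions of Proposition 3.1,*
$$\mathrm E[V_2'BV_1]\ \ge\ \mathrm E\Big[\tau(R_1)\operatorname{tr}\big(B'\,\nabla^2\phi_2(X_2)\,B\,\nabla^2\psi_1(V_1)\big)\Big]. \tag{6}$$

**Proof.** Let $\phi^\eta$ and $\psi^\zeta$ be mollifications of $\phi_2$ and $\psi_1$ at radii $\eta$ and $\zeta$. Fix a value $e$ of $\varepsilon$. On $\{\|u\|<1-\zeta\}$, the field
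$$W_e(u)=B'\nabla\phi^\eta\big(B\nabla\psi^\zeta(u)+e\big)$$
is smooth and bounded by the operator norm of $B$. Its divergence is $\operatorname{tr}(B'\nabla^2\phi^\eta B\,\nabla^2\psi^\zeta)\ge0$.

By the divergence theorem, the average of $u'W_e(u)$ over the sphere of radius $r$ equals $\omega_d^{-1}r^{2-d}\int_{\|u\|<r}\operatorname{div}W_e$. Integrating over $r\in(0,1-\zeta)$ and over $e$ gives

$$\mathrm E\big[V_1'W_\varepsilon(V_1)\,1_{\{R_1<1-\zeta\}}\big]=\mathrm E\Big[R_1^{d-1}\Big(\int_{R_1}^{1-\zeta}r^{2-d}\,\mathrm dr\Big)\operatorname{div}W_\varepsilon(V_1)\,1_{\{R_1<1-\zeta\}}\Big].$$

The gradients and Hessians of the mollifications of a convex function converge wherever that function has a second-order expansion, hence almost everywhere. Both $V_1$ and $X_2=B\nabla\psi_1(V_1)+\varepsilon$ are absolutely continuous. Let $\zeta\to0$ and then $\eta\to0$, using dominated convergence on the left and Fatou's lemma on the right. $\square$

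**Proof of Proposition 3.1.** By (P2) and $B\neq0$, the integrand on the right of (6) is almost surely positive. Hence $\operatorname{tr}(B\varrho_{\rm Spearman})=3\sqrt{d_1d_2}\,\mathrm E[V_2'BV_1]>0$. By Lemma 2.1(ii), $T^{(n)}_{\rm Spearman}\to\infty$ almost surely. $\square$

**Proof of Theorem 3.2.** For $d=1$ we have $\varrho=\operatorname{sign}A$, so assume $d\ge2$.

*(a) The trace inequality.* Put $\gamma=|\det A|^{1/d}$ and $a=1-1/d$. The densities of $X$ and $AX$ satisfy $f_2(Ax)=f_1(x)/|\det A|$. Hence (P2) gives

$$\det\big(A'\nabla^2\phi_2(AX)A\,\nabla^2\psi_1(V_1)\big)=|\det A|\,\frac{p_d(V_1)}{p_d(V_2)}=|\det A|\Big(\frac{R_2}{R_1}\Big)^{d-1}.$$

The matrix on the left is a product of two positive definite matrices, so its eigenvalues are positive. Apply the arithmetic–geometric mean inequality in (6). With $g(s)=d\,\tau(s)s^{-a}$,

$$\frac1d\operatorname{tr}(A\varrho)=3\,\mathrm E[V_2'AV_1]\ \ge\ 3\gamma\,\mathrm E[g(R_1)R_2^a]\ \ge\ 3\gamma\,\mathrm E[g(R_1)R_2].$$

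It remains to show that $\mathrm E[g(R_1)R_2]\ge1/6$. Both ranks are uniform, so expanding $\mathrm E(g(R_1)+R_2-1)^2\ge0$ yields

$$2\,\mathrm E[g(R_1)R_2]\ \ge\ 2\int_0^1g-\int_0^1g^2-\frac13. \tag{7}$$

With $x=1/d\le1/2$, Fubini's theorem gives

$$\int_0^1g=\frac{d}{(d-a)(3-a)}=\frac1{2-x+x^2+x^3},$$

$$\int_0^1g^2=\frac{2d^2}{(2d-1-2a)(d+2-2a)(5-2a)}=\frac{2}{6-5x+12x^2-6x^3+8x^5}.$$

Let $y=x-x^2-x^3\in[0,1/2]$. The last denominator exceeds $6-5y$ by $7x^2-11x^3+8x^5\ge0$. Therefore

$$2\int_0^1 g-\int_0^1 g^2\ \ge\ \frac2{2-y}-\frac2{6-5y}=\frac{8(1-y)}{12-16y+5y^2}\ \ge\ \frac23,$$

where the last step is equivalent to $4y\ge5y^2$. With (7), this proves (3).

*(b) The Kantorovich bound.* Apply (3) to the pair $(AX,X)$, whose Spearman matrix is $\varrho'$. This gives $\operatorname{tr}((A')^{-1}\varrho)\ge d/(2\gamma)$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$, and put $\tilde A=A+\sigma_1\sigma_d(A')^{-1}$. The singular values of $\tilde A$ are $\sigma_j+\sigma_1\sigma_d/\sigma_j\le\sigma_1+\sigma_d$. Hence

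$$(\sigma_1+\sigma_d)\|\varrho\|_*\ \ge\ \operatorname{tr}(\tilde A\varrho)\ \ge\ \frac d2\Big(\gamma+\frac{\sigma_1\sigma_d}\gamma\Big)\ \ge\ d\sqrt{\sigma_1\sigma_d}.$$

This is the second inequality in (4), and the first is Cauchy–Schwarz. The final claim follows from Lemma 2.1(ii). $\square$

For Theorem 4.1, identify $\mathbb R^{2m}$ with the $2\times m$ matrices under the Frobenius inner product. Let $Z$ be such a matrix with i.i.d. $N(0,1/m)$ entries.

**Lemma 6.2.** *Let $\xi$ be uniform on $(0,1)$, and let $L$ take values in a compact set of invertible $2\times2$ matrices. Suppose $(\xi,L)$ is independent of $Z$, with a law not depending on $m$. Suppose also that the polar decomposition $L=O\Sigma$ satisfies $\operatorname{tr}\Sigma=h(\xi)$, with $h$ continuous and strictly increasing on $[0,1]$. Then the rank vector $V$ of $LZ$ satisfies $\|V-\xi OZ/\sqrt2\|\to0$ in probability as $m\to\infty$.*

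**Proof.** Put $R=\|V\|$ and $\Theta=\sqrt2\,O'V/R$. Since $V/R$ is uniform on the sphere and $O$ is orthogonal, $\Theta\Theta'\to I_2$ in $L^1$. Likewise $ZZ'\to I_2$. Now

$$2\operatorname{tr}(\Theta'\Sigma Z)=\operatorname{tr}(\Sigma\Theta\Theta')+\operatorname{tr}(\Sigma ZZ')-\|\Sigma^{1/2}(\Theta-Z)\|^2,$$

so that

$$\sqrt2\,\mathrm E\langle V,LZ\rangle=\mathrm E[Rh(\xi)]-\tfrac12\mathrm E\big[R\,\|\Sigma^{1/2}(\Theta-Z)\|^2\big]+o(1).$$

The competitor $V^*=\xi OZ/\|Z\|$ has law $\mathrm U_{2m}$, and $\sqrt2\,\mathrm E\langle V^*,LZ\rangle\to\mathrm E[\xi h(\xi)]$. By the optimality in (P1),

$$\mathrm E[h(\xi)(\xi-R)]+\tfrac12\mathrm E\big[R\,\|\Sigma^{1/2}(\Theta-Z)\|^2\big]\le o(1).$$

Let $\bar h$ be a primitive of $h$. Since $R$ and $\xi$ have the same law, the first term equals $\mathrm E[\bar h(R)-\bar h(\xi)-h(\xi)(R-\xi)]$, which is nonnegative. Thus both terms tend to zero.

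Strict convexity of $\bar h$ gives $R-\xi\to0$ in probability. Since $\Sigma$ is uniformly positive definite and $R$ is uniform, $\|\Theta-Z\|\to0$ in probability. Finally, $V=RO\Theta/\sqrt2$. $\square$

**Proof of Theorem 4.1.** Let $e$ be an independent symmetric random sign, and let $0\le b<\sqrt\kappa$. Put $X=LZ$, where

$$L=\begin{pmatrix}1-2\eta\xi& eb\\ eb&\kappa+(\kappa+1)\eta\xi\end{pmatrix}$$

and $\eta>0$ is small enough for $L$ to be positive definite for all $\xi\in[0,1]$. The orthogonal polar factor of $L$ is $I_2$, and $\operatorname{tr}L=1+\kappa+(\kappa-1)\eta\xi$ is strictly increasing in $\xi$.

Next, $A_mX=\tilde LZ$ with $\tilde L=\operatorname{diag}(\kappa,1)L$. Since $\det\tilde L>0$, its polar decomposition $\tilde O\tilde\Sigma$ is described by the complex number

$$z=\operatorname{tr}\tilde L+\mathrm i(\tilde L_{21}-\tilde L_{12})=2\kappa-(\kappa-1)\eta\xi-\mathrm i(\kappa-1)eb.$$

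Indeed, maximizing $\operatorname{tr}(O'\tilde L)$ over rotations shows that $\tilde O$ is the rotation by $\arg z$ and that $\operatorname{tr}\tilde\Sigma=|z|$. The modulus $|z|$ is strictly increasing in $1-\xi$. Two applications of Lemma 6.2 give

$$V_1=\xi Z/\sqrt2+o_{\rm P}(1),\qquad V_2=(1-\xi)\tilde OZ/\sqrt2+o_{\rm P}(1).$$

For $b=0$ we have $\tilde O=I_2$, which proves (ii).

The law of $X$ is invariant under right multiplication by orthogonal $m\times m$ matrices, and this action commutes with $A_m$. By (P3), the law of $(V_1,V_2)$ has the same invariance. Hence $\varrho_{\rm Spearman}=\varrho_m\otimes I_m$, where $\varrho_m=6\,\mathrm E[V_1V_2']$ is a $2\times2$ matrix. Since $\sin\arg z$ is odd in $e$,

$$\varrho_m\ \longrightarrow\ 3\,\mathrm E\big[\xi(1-\xi)\operatorname{Re}z/|z|\big]\,I_2 .$$

Let $\eta\to0$ and then $b\uparrow\sqrt\kappa$. The scalar factor tends to

$$\frac12\cdot\frac{2\kappa}{\sqrt{4\kappa^2+(\kappa-1)^2\kappa}}=\frac{\sqrt\kappa}{1+\kappa}.$$

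Along the same limits, $\operatorname{tr}(A_m\varrho_{\rm Spearman})/(2m)\to\sqrt\kappa/2$. Together with Theorem 3.2, this proves (i). $\square$

In the remaining proofs, $G$ denotes the distribution function of one coordinate under $\mathrm U_d$, for $d\ge2$. If $g_0$ is the density of one coordinate of a uniform point on the sphere, then
$$G'(x)=\int_{|x|}^1g_0(y)\,\frac{\mathrm dy}y,\qquad 0<|x|<1.$$
Thus $G'$ is strictly decreasing in $|x|$, and bounded outside every neighborhood of zero.

**Proof of Proposition 4.2.** We may assume that $\epsilon=\kappa^{-1/2}$ is small. Put $D_1=\operatorname{diag}(\epsilon,1)$ and $D_2=\operatorname{diag}(1,\epsilon)$. By (P3), it suffices to consider a pair $(D_1Y,D_2Y)$.

Let $O$ be the quarter turn $(x,y)\mapsto(-y,x)$, so that $OD_1=D_2O$ and $OD_2=D_1O$. If the law of $Y$ is $O$-invariant, then $(OY,OV_2,OV_1)$ has the same law as $(Y,V_1,V_2)$. Hence $\varrho=O\varrho'O'$, which forces $\varrho$ to be a multiple of $I_2$. We therefore only need to bound $\mathrm E[V_{1,1}V_{2,1}]$, where $V_{k,1}$ is the first coordinate of $V_k$.

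Take the points $s(1,3)'$ for $N\ge2$ equispaced values of $s$ from $1$ to $2$, together with their images under $O,O^2,O^3$. Label them $c_1,\dots,c_{4N}$ by increasing second coordinate. The difference $c_{i+1}-c_i$ is a positive multiple of

- $(1,3)'$ for $i<N$ and $i>3N$;
- $(7,1)'$ for $i=N$ and $i=3N$;
- $(-3,1)'$ for $N<i<3N$.

Let $\nu_i$ be the unit vector along $D_1(c_{i+1}-c_i)$. It lies within $7\epsilon$ of $(0,1)'$. Put $q_i=G^{-1}(i/(4N))$ and $\mathcal H_i=\{u\in\mathbb S_2:\nu_i'u>q_i\}$, with $q_0=-1$, $\mathcal H_0=\mathbb S_2$, and $\mathcal H_{4N}=\emptyset$.

We have $\nu_i=\nu_{i-1}$ except at the four indices $N,N+1,3N,3N+1$. At these indices the quantiles stay away from zero, so $q_i-q_{i-1}\ge c/N$ for an absolute constant $c>0$. Choosing $N=\lfloor c/(14\epsilon)\rfloor$ therefore makes the sets $\mathcal H_i$ nested.

Each band $\mathcal B_i=\mathcal H_{i-1}\setminus\mathcal H_i$ has mass $1/(4N)$. On $\mathcal B_i$, the convex function

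$$u\mapsto u'D_1c_1+\sum_{j=1}^{4N-1}\|D_1(c_{j+1}-c_j)\|\,(\nu_j'u-q_j)_+$$

has gradient $D_1c_i$.

Let $Y$ be a uniform point $Y_0$ of $\{c_i\}$ plus independent $N(0,\eta I_2)$ noise. Pass to a subsequential weak limit of $(Y_0,V_1,V_2)$ as $\eta\to0$. By (P1) and symmetry, in the limit $V_1\in\mathcal B_i$ exactly when $Y_0=c_i$, and $O'V_2\in\mathcal B_j$ exactly when $O'Y_0=c_j$.

On the latter event, $V_{2,1}$ lies within $q_j-q_{j-1}+7\epsilon$ of $-q_j$. So $V_{2,1}$ differs from a function of $Y_0$ bounded by one by at most $1/(2N)+7\epsilon$ in $L^1$.

Apart from the four exceptional indices, $\mathcal B_i$ is symmetric about the axis spanned by its normal vector. Hence $|\mathrm E[V_{1,1}\mid Y_0=c_i]|\le7\epsilon$ for these $i$. Altogether, in the limit,

$$|\mathrm E[V_{1,1}V_{2,1}]|\le\frac1{2N}+14\epsilon+\frac1N=O(\epsilon).$$

A sufficiently small $\eta$ in the subsequence gives the claim. $\square$

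**Proof of Theorem 4.3.** We build a family of laws for which the two rank vectors are nearly independent and the three matrices can be moved in every direction. Brouwer's theorem then gives an exact zero.

*(a) A property of the scores.* Let $J=(F^{-1}_{\chi^2_d})^{1/2}$, and define the centered, square-integrable function

$$\mathbf f(u)=\Big(\sqrt d\,\frac{u}{\|u\|},\ \ J(\|u\|)\frac{u}{\|u\|},\ \ \big(2G(u_j)-1\big)_{j\le d}\Big)\in\mathbb R^{3d}.$$

Let $b$ be a unit vector with no zero entry, and let $c=(c_1,c_2,c_3)\in\mathbb R^{3d}$. We claim that if $c'\mathbf f(u)$ is almost everywhere a function of the projection of $u$ onto $b^\perp$, then $c=0$.

By continuity, $c'\mathbf f$ is constant on every chord parallel to $b$ that misses the origin. The endpoints of these chords are dense in the sphere. Only the middle block of $\mathbf f$ is unbounded near the sphere, so $c_2=0$.

Next, take $0\ne y\perp b$ and compare the points $\eta(y+tb)$ and $\eta y$ as $\eta\downarrow0$. This gives $c_1'(y+tb)/\|y+tb\|=c_1'y/\|y\|$ for all $t$. Letting $t\to\pm\infty$ shows that $c_1'b=c_1'y=0$, so $c_1=0$.

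Finally, differentiation along $b$ gives $\sum_jc_{3j}b_jG'(u_j)=0$ on a small cube in the positive orthant. Strict monotonicity of $G'$ gives $c_3=0$. Only this last step uses $b_j\ne0$.

From now on, use coordinates in an orthonormal basis whose first and last vectors have no zero entry. The Kendall matrix and $\mathbf f$ still refer to the original basis. If the Kendall block is omitted, the whole proof works in the original basis, and the matrix $A$ obtained below is diagonal.

*(b) A family of couplings.* Let $\Lambda$ and $\tilde\Lambda$ be the inverse Rosenblatt transforms of $\mathrm U_d$ for the coordinate orders $1,\dots,d$ and $d,\dots,1$. For a coupling $\pi$ of two uniform vectors $s,\tilde s$ on $(0,1)^d$, let

$$\Psi(\pi)=\operatorname{diag}\big(\varrho_{\rm sign},\ \varrho_{\rm vdW},\ \tfrac12\varrho_{\rm Kendall}\big),$$

evaluated at $(V_1,V_2)=(\Lambda(s),\tilde\Lambda(\tilde s))$. The marginals of $\pi$ are fixed, so Lusin's theorem and Lemma 2.1 show that $\Psi$ is weakly continuous. By compactness, it is uniformly continuous.

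The linear map $a\mapsto\int\mathbf f(\Lambda(s))\,\partial_da(s)\,\mathrm ds$ sends $C_c^\infty((0,1)^d)$ onto $\mathbb R^{3d}$. Otherwise, for some $c\ne0$, the function $c'\mathbf f\circ\Lambda$ would not depend on $s_d$, contrary to (a). The same holds in the reverse order. So there are $\mathbb R^{3d}$-valued test functions $\mathbf a,\tilde{\mathbf a}$ with

$$\int\mathbf f(\Lambda(s))\,\partial_d\mathbf a(s)'\,\mathrm ds=\int\mathbf f(\tilde\Lambda(s))\,\partial_1\tilde{\mathbf a}(s)'\,\mathrm ds=I_{3d}. \tag{8}$$

Let $t$ range over the block-diagonal matrices with three $d\times d$ blocks. For $\alpha=(\alpha_1,\dots,\alpha_{d-1})$ and $\beta=(\beta_2,\dots,\beta_d)$, put

$$H(\alpha,z,w,\beta)=\mathbf a(\alpha,z)'\,t\,\tilde{\mathbf a}(w,\beta).$$

Subscripts on $H$ denote partial derivatives. For small $t$, let $(\alpha,z,w,\beta)$ have density $1+H_{zw}\in[1/2,3/2]$ on $(0,1)^{2d}$. Define $\pi_t$ as the law of

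$$s=(\alpha,\ z+H_w),\qquad \tilde s=(w+H_z,\ \beta).$$

Here $z+H_w$ is the conditional distribution function of $z$ given all other variables, and $w+H_z$ is that of $w$. So $s$ and $\tilde s$ are uniform.

For small $t$, the map $(z,w)\mapsto(z+H_w,w+H_z)$ is a diffeomorphism of the square, with Jacobian $(1+H_{zw})^2-H_{zz}H_{ww}$. Therefore $\pi_t$ has density $1-H_{zw}+O(\|t\|^2)$, uniformly. By (8),

$$\mathrm E[\mathbf f(V_1)\mathbf f(V_2)']=-t+O(\|t\|^2).$$

The Kendall matrix is quadratic in the density. Its expansion at independence gives twice the third diagonal block above, up to $O(\|t\|^2)$. Thus $\Psi(\pi_t)=-t+O(\|t\|^2)$. Fix $r>0$ so small that

$$\|\Psi(\pi_t)+t\|\le r/4\qquad\text{for }\|t\|\le r. \tag{9}$$

*(c) Both vectors as Rosenblatt transforms of one vector.* Let $k=(k_1,\dots,k_{d-1})$ and $l=(l_2,\dots,l_d)$ have i.i.d. entries, uniform on $\{0,\dots,N-1\}$. Given $(k,l)$, let $(z,w)$ have density $1+H_{zw}(k/N,z,w,l/N)$. Let $\zeta_j$, $1<j<d$, be further independent variables, uniform on $(0,1)$. Define

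$$\begin{aligned}
Y_1&=N^{d-1}k_1+\textstyle\sum_{j=2}^dN^{j-2}l_j+w,\\
Y_j&=Nk_j+l_j+\zeta_j\qquad(1<j<d),\\
Y_d&=N^{d-1}l_d+\textstyle\sum_{j=1}^{d-1}N^{j-1}k_j+z.
\end{aligned}$$

The vector $Y$ is bounded, and it has a density that is affine in $t$. Both $(k,l,\zeta,w)$ and $(k,l,\zeta,z)$ have independent uniform entries. Hence the laws of $(Y_1,\dots,Y_{d-1})$ and $(Y_2,\dots,Y_d)$ do not depend on $t$.

Let $s(Y)$ and $\tilde s(Y)$ be the Rosenblatt transforms of $Y$ in the two orders. The variable $Y_1$ determines $l$ and $w$. For $j<d$, the digit $k_j$ is independent of $Y_1,\dots,Y_{j-1}$ and is the leading digit of $Y_j$. So $s_j(Y)$ is within $1/N$ of $k_j/N$. The first $d-1$ coordinates determine $(k,l,w)$, so $s_d(Y)=z+H_w$.

In the reverse order, $Y_d$ determines $k$ and $z$. For $j>1$, the digit $l_j$ is independent of $Y_{j+1},\dots,Y_d$ and is the leading digit of $Y_j$ not determined by them. So $\tilde s_j(Y)$ is within $1/N$ of $l_j/N$, and $\tilde s_1(Y)=w+H_z$.

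It follows that the law $\pi_{t,N}$ of $(s(Y),\tilde s(Y))$ converges weakly to $\pi_t$, uniformly in $\|t\|\le r$. Fix $N$ such that

$$\|\Psi(\pi_{t,N})-\Psi(\pi_t)\|\le r/4\qquad\text{for }\|t\|\le r. \tag{10}$$

*(d) From Knothe maps to rank vectors.* We claim that, for a suitable positive diagonal $D$, the rank vector of $DY$ is arbitrarily close to $\Lambda(s(Y))$ in $L^1$, uniformly in $\|t\|\le r$. For a single $t$ this is (P4), so only the uniformity needs proof.

A superscript minus denotes the first $d-1$ coordinates. Let $U\sim\mathrm U_d$, and let $Q(\cdot\mid u^-)$ be the conditional quantile function of its last coordinate. It is continuous on $(0,1)\times\{0<\|u^-\|<1\}$.

For a positive diagonal $D^-$, let $\mathbf T$ be the transport from $Y^-$ to $U^-$ maximizing $\mathrm E[(D^-Y^-)'U^-]$. It does not depend on $t$ and is almost everywhere invertible. Put

$$K_t(Y)=\big(\mathbf T(Y^-),\ Q(s_d(Y)\mid\mathbf T(Y^-))\big)\sim\mathrm U_d.$$

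The variable $s_d(Y)$ is uniform and independent of $Y^-$. Hence $\mathrm E\|K_t(Y)-\Lambda(s(Y))\|$ does not depend on $t$. By (P4), it can be made arbitrarily small by the choice of $D^-$. Fix such a $D^-$.

Now let $\lambda_n\downarrow0$ and $t_n\to t$. Under the parameter $t_n$, let $V$ be the rank vector of $\operatorname{diag}(D^-,\lambda_n)Y$. In this step, $V_d$ denotes its last coordinate. The optimality of $\mathbf T$ and of $V$ gives

$$0\le\mathrm E\big[(D^-Y^-)'(\mathbf T(Y^-)-V^-)\big]\le\lambda_n\,\mathrm E\big[Y_d\,(V_d-K_{t_n,d}(Y))\big].$$

The law of $(Y,K_t(Y))$ is continuous in $t$. Hence every weak limit of $(Y,V)$ satisfies $V^-=\mathbf T(Y^-)$ and $\mathrm E[Y_dV_d]\ge\mathrm E[Y_dK_{t,d}(Y)]$.

In this limit, conditioning on $Y^-$ is the same as conditioning on $V^-$. So $V_d$ has conditional quantile function $Q(\cdot\mid\mathbf T(Y^-))$. The conditionally comonotone coupling is the unique maximizer of $\mathrm E[Y_dV_d]$, which gives $V=K_t(Y)$.

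The densities of $Y$ are uniformly bounded on a common bounded support, and $K_{t_n}\to K_t$ almost everywhere on it. Approximating $K_t$ in $L^1$ by continuous functions therefore gives $\mathrm E\|V-K_{t_n}(Y)\|\to0$. Since the sequences were arbitrary, the claim follows.

In the reverse order, the same argument gives a positive diagonal $\tilde D$ such that the rank vector of $\tilde DY$ is uniformly close to $\tilde\Lambda(\tilde s(Y))$.

*(e) The exact zero.* Let $\Phi(t)$ be the matrix $\operatorname{diag}(\varrho_{\rm sign},\varrho_{\rm vdW},\frac12\varrho_{\rm Kendall})$ of the pair $(DY,\tilde DY)$. It is continuous by Lemma 2.1. By (d) and uniform continuity, we can choose $D$ and $\tilde D$ so that $\|\Phi(t)-\Psi(\pi_{t,N})\|\le r/4$ for all $\|t\|\le r$. With (9) and (10),

$$\|t+\Phi(t)\|\le3r/4\qquad\text{for }\|t\|\le r. \tag{11}$$

By Brouwer's theorem, $t\mapsto t+\Phi(t)$ has a fixed point, and there $\Phi(t)=0$. This proves (i), with $X=DY$ and $A=\tilde DD^{-1}$.

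For (ii), take $M_1=M_2=cA$, with $c>0$ so small that the linear map in (1) is invertible. With $Z_1,Z_2$ standard Gaussian and $Y,Z_1,Z_2$ independent, put

$$X_1^*=DY-\mathrm E[DY]+\sigma Z_1,\qquad X_2^*=\sigma Z_2.$$

For $\sigma>0$, these vectors have the stated regularity. Let $\Phi_\sigma(t)$ be the block-diagonal matrix of the resulting pair (1). It is jointly continuous in $(\sigma,t)$ by Lemma 2.1, and $\Phi_0=\Phi$ by (P3).

By (11), $\|t+\Phi_\sigma(t)\|\le r$ on the ball $\|t\|\le r$ for all small $\sigma>0$. Brouwer's theorem again gives a zero. Finally, the covariance matrix of $DY$ is positive definite and continuous in $t$. Hence all canonical correlations tend to one as $\sigma\to0$, uniformly in $t$. $\square$
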